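# When One Kolmogorov–Arnold Layer Beats Finite Differences

Claude

*Autonomous unpublished manuscript*

## Abstract

Discovering a governing equation from a scalar time series requires derivatives that the sensor does not measure. From $m$ samples at spacing $\Delta$, finite differences recover the $k$-th derivative with error of order $\Delta^{m-k}$. We determine when a one-layer Kolmogorov–Arnold network, that is, a sum of arbitrary univariate functions of the samples, attains a higher order. For analytic systems this happens locally if and only if the observable obeys an identity $\sum_j \frac{d^j}{dt^j}\psi_j(x)=0$ with $x$ in the span of the $\psi_j$ and the constants. Without such an identity, the optimal order is exactly $m-k$ for every window length. With one that has $r$ independent nonlinearities, the order rises to at least $(1+1/r)m-O(\sqrt m)$, and the factor $1+1/r$ is sharp for every $r$. With seven samples, the best additive velocity estimate has order exactly $6$ on the Lorenz system and at least $11$ on the Genesio–Tesi system.

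## 1 Introduction

Equation discovery regresses one derivative of a signal on the others (Brunton et al., 2016), so its accuracy depends on how those derivatives are estimated. When a delay window determines the state (Takens, 1981), every derivative is a function of the window. This function, the delay-to-jet map, can be learned instead of being replaced by a fixed stencil.

Slote and Fish (2026) learn it with Kolmogorov–Arnold networks (KANs; Liu et al., 2024). They show that two layers can represent it. They also show that one layer cannot represent it exactly for $\ddot x=g(x)$ with nonlinear $g$ and two samples, and they describe a general lower bound as delicate. Their general upper bound for one layer is the finite-difference bound, from which they conclude that nonlinear edges bring no benefit at dense sampling.

Their experiments leave a puzzle. One layer falls well behind two on the Lorenz system but matches two on the Genesio–Tesi system, although both are quadratic chaotic flows in $\mathbb R^3$. They attribute the difference to weak nonlinearity. We ask instead: *for which systems does one layer have a higher order of accuracy than finite differences, and by how much?*

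**Related work.** Gibson et al. (1992) relate short delay windows linearly to derivatives, and Davydov and Schaback (2016) find optimal rates for linear stencils. Linear systems have exact delay formulas (Liu and Xiu, 2026). Using the differential equation to raise the order of a stencil is the idea behind Numerov's method and the Mehrstellen formulas (Collatz, 1960), and our upper bounds are formulas of this type.

The identities in our criterion are known in control theory as the characteristic equations of systems that are linear up to output injection (Krener and Isidori, 1983; Jouan, 2003; Back and Seo, 2004). Vitushkin and Henkin (1967) show that sums of functions of fixed smooth coordinates are nowhere dense, which gives no rate for a particular target as the coordinates coalesce. We borrow the filtration of such sums by degree from web geometry (Pereira and Pirio, 2015), and a Wronskian argument from Osgood (1985) and Steinmetz (1986).

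**Our contribution.** We prove that the Numerov mechanism is the only way an additive layer can gain order, and we quantify the gain. The lower bounds hold in every dimension and for every window length. They allow arbitrary continuous edges that depend on $\Delta$, with no bound on their size or oscillation. Section 3 states the results, and Notes S1–S3 prove them.

## 2 Methods

Let $\varphi^t$ be the flow of an analytic vector field on a connected open set $U\subset\mathbb R^d$, and let $L$ be its Lie derivative. An analytic observable $h$ gives the signal $x(t)=h(\varphi^ts)$, with $x^{(k)}(0)=L^kh(s)$. We assume $dh\wedge dLh\not\equiv0$, so that velocity is not a function of position alone.

### 2.1 The additive lift

For a closed ball $B\subset U$ and $1\le k<m$, the best one-layer error is

$$
E_{m,k}(\Delta)=\inf_{\phi_0,\dots,\phi_{m-1}\in C(\mathbb R)}\ \sup_{s\in B}\ \Big|x^{(k)}(0)-\sum_{i=0}^{m-1}\phi_i\big(x(-i\Delta)\big)\Big|. \tag{1}
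$$

All estimates concern $\Delta\to0^+$ with $m$ fixed. Polynomial interpolation gives the baseline $E_{m,k}=O(\Delta^{m-k})$.

### 2.2 Liénard identities

A *Liénard identity* at a state $s_0$ is a relation

$$
\sum_{j=0}^{n}L^j\big(\psi_j\circ h\big)=0 \tag{2}
$$

valid near $s_0$, with *entries* $\psi_j$ analytic near $h(s_0)$. It holds *on* $B$ if the entries are analytic near $h(B)$ and (2) is valid near $B$. Its *order* is the largest $j$ for which $\psi_j$ is nonconstant.

Put $V=\operatorname{span}\{1,\psi_0,\dots,\psi_n\}$. The identity *contains $x$* if the function $x\mapsto x$ lies in $V$. It then has $r=\dim V-2$ *nonlinearities*. For example, $\ddot x+\sin x=0$ has order $2$ and one nonlinearity.

A *consequence* of (2) is obtained by applying a constant-coefficient polynomial in $L$. We disregard additive constants in the entries. An identity on $B$ is *isolated* if, at each interior point of $B$, some linear projection of the analytic germs onto $V$, applied entry by entry, sends every identity to a consequence of (2). This holds in particular when all identities are consequences of (2).

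## 3 Results

### 3.1 The order of the best additive lift

**Theorem 1.** Let $1\le k<m$.

(i) If no identity at an interior point of $B$ contains $x$, then $E_{m,k}(\Delta)\asymp\Delta^{m-k}$.

(ii) If an identity of order $n$ on $B$ contains $x$ and has $r\ge1$ nonlinearities, then

$$E_{m,k}(\Delta)=O\big(\Delta^{(1+1/r)m-C\sqrt m}\big),$$

and edges in $V$ attain this bound.

(iii) If that identity is isolated and $k\ne n$, then for some $c>0$ and all small $\Delta$,

$$E_{m,k}(\Delta)\ge c\,\Delta^{(1+1/r)m+C\sqrt m}.$$

The constant $C$ depends only on $n$ and $k$. The lower bounds also hold with the $L^1(B)$ norm in (1), and hence for least squares on $B$.

Our standing assumption forces $n\ge2$, so the condition $k\ne n$ always admits the velocity. The omitted case $r=0$ is linear. There the signals solve a homogeneous linear equation of order $n+1$, and $E_{m,k}=0$ for $m>n$ and small $\Delta$.

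The theorem therefore contains a gap. Suppose that $E_{m,k}=o(\Delta^{m-k})$ for a single pair $(m,k)$. By (i), an identity containing $x$ holds on a smaller ball. On that ball, by (ii), the gain in order grows at least linearly with $m$, for every derivative.

### 3.2 One nonlinearity doubles the order

For the most common oscillators the exponent can be made explicit.

**Proposition 2.** If $p(d/dt)\,x=g(x)$ with $p$ a monic polynomial of degree $n$, then $E_{m,k}=O(\Delta^{2m-n+1-k})$. Edges of the form $a_ix+b_ig(x)$ attain this bound.

This covers the pendulum, the unforced Duffing oscillator, and the Genesio–Tesi equation $\dddot x+a\ddot x+b\dot x+cx=x^2$. The exponent does not depend on the size of $g$.

### 3.3 Systems with no gain

**Proposition 3.** Observed through $x$, neither of the following systems has an identity with a nonconstant entry at any state:

(i) the Lorenz system $\dot x=\sigma(y-x)$, $\dot y=x(\rho-z)-y$, $\dot z=xy-\beta z$, with $\sigma\ne0$;

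(ii) the Rayleigh oscillator $\ddot x=-x+\mu(\dot x-\dot x^3)$, with $\mu\neq0$.

The choice of sensor matters. The Rayleigh velocity $v$ satisfies $\ddot v-\mu\frac{d}{dt}(v-v^3)+v=0$, which is an identity with one nonlinearity.

### 3.4 Sharpness

A function is *holonomic* if it solves a nonzero homogeneous linear differential equation with polynomial coefficients. The function $\tanh$ is not holonomic, since it has infinitely many complex poles.

**Proposition 4.**

(i) Let $x^{(n)}=\sum_{j<n}\frac{d^j}{dt^j}G_j(x)$ with $n\ge3$ and $G_j$ analytic. Suppose that not all $G_j$ are polynomials, and that the nonpolynomial one of largest index is not holonomic. Then every identity is a consequence of this equation.

(ii) For irrational $\alpha$, the identity $\ddot x+x^\alpha=0$ on $x>0$ is isolated.

(iii) For $\ddot x+x^2=0$, we have $E_{m,1}=O(\Delta^{3m-3})$.

Part (i) shows that every factor $1+1/r$ occurs. Part (iii) shows that Theorem 1(iii) needs the isolation hypothesis.

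| System and observable | Best one-layer order for the first derivative |
|---|---|
| Lorenz, $x$ | exactly $m-1$ |
| Rayleigh, position | exactly $m-1$ |
| Rayleigh, velocity | at least $2m-O(\sqrt m)$ |
| Pendulum, unforced Duffing | at least $2m-2$ |
| Genesio–Tesi | at least $2m-3$ |
| $\ddot x=-x^\alpha$, $\alpha$ irrational | $2m+O(\sqrt m)$ |
| $\ddot x=-x^2$ | at least $3m-3$ |
| $x^{(r+2)}=\sum_{j=1}^r\frac{d^{j-1}}{dt^{j-1}}\tanh(jx)$ | $(1+1/r)m+O(\sqrt m)$ |

*Table 1. Orders attained with $m$ samples. The finite-difference order is $m-1$.*

## 4 Discussion

**Structure of the nonlinearity.** The order of an additive lift is decided by where the nonlinearity enters the equation. Under (2), each sample supplies the values of $r+1$ signals that obey one linear differential constraint. Only $r$ of these signals are free, which accounts for the factor $(r+1)/r$. Genesio–Tesi has this structure and Lorenz does not, in agreement with the contrast that Slote and Fish observed.

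**Uniform sampling.** This count is not a proof, and its conclusion fails for some unevenly spaced samples (Remark S3.1). The proof uses equal spacing, through the periodicity of $e^z$.

**Limitations.** The results concern noise-free data and small $\Delta$, with constants that depend on $m$. They do not bound the error at a given coarse sampling interval. The lower bounds require an open set of states and do not cover data confined to a fractal attractor. For Genesio–Tesi we prove a factor of at least two but do not determine whether it is larger.

## S1 Lower bounds from test signals

This note reduces approximation by continuous edges to linear algebra on formal series. Call a state $s_0$ *regular* if $dh\wedge dLh\ne0$ there. Write

$$\xi=s-s_0,\qquad \mathcal O=\mathbb R[[\xi]],\qquad \mathcal F=\mathbb R[[x-h(s_0)]].$$

For a vector space $W$, let $W((\Delta))$ denote the formal Laurent series with coefficients in $W$. The *valuation* of a series is its lowest exponent of $\Delta$. Put $h_i=h\circ\varphi^{-i\Delta}$. Taylor's formula gives $\phi(h_i)=e^{-i\Delta L}\phi(h)$, and the formal additive class is

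$$\mathcal S=\Big\{\sum_{i<m}\phi_i(h_i):\phi_i\in\mathcal F((\Delta))\Big\}\subset\mathcal O((\Delta)).$$

**Lemma S1.1 (From continuous to formal edges).** Let $u=L^kh$ and let $\gamma\ge0$ be an integer. Suppose that the $L^1(B)$ distance from $u$ to the additive class is $o(\Delta^\gamma)$ along a sequence $\Delta\to0^+$. Then at some regular interior point of $B$ there is $a\in\mathcal S$ with $\operatorname{val}(u-a)>\gamma$.

*Proof.* *Step 1: annihilating operators.* Fix $N$. Let $M(s,\Delta)$ be the matrix with entries $\partial_s^\alpha(h_i^b)$, with rows indexed by $|\alpha|\le N$ and columns by $i<m$, $0\le b\le N$. The $N$-jet of any additive function with smooth edges lies in its column space.

Among the largest minors that are not identically zero, choose one, $\det M_{IJ}$, whose order of vanishing $e$ along $\Delta=0$ is least. Define

$$
P_\alpha w=\Delta^{-e}\det\begin{pmatrix}M_{IJ}&(\partial^\beta w)_{\beta\in I}\\ M_{\alpha J}&\partial^\alpha w\end{pmatrix}.
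$$

By the choice of $e$, the coefficients of this differential operator are analytic across $\Delta=0$. All larger minors of $M$ vanish, so $P_\alpha$ annihilates additive functions with smooth edges.

Let $\eta\in C_c^\infty(\operatorname{int}B)$. Integration by parts gives

$$\Big|\int\eta\,P_\alpha u\Big|\le C_\eta\Big\|u-\sum_i\phi_i(h_i)\Big\|_{L^1(B)},$$

uniformly for small $\Delta$. By uniform approximation, this also holds for continuous edges. The integral is analytic in $\Delta$, so its Taylor coefficients through degree $\gamma$ vanish. Since $\eta$ is arbitrary, $P_\alpha u$ is divisible by $\Delta^{\gamma+1}$.

Choose a regular $s_0$ at which $\Delta^{-e}\det M_{IJ}$ is nonzero at $\Delta=0$ for every $N$. This excludes only countably many null sets. By the Schur formula,

$$\partial^\alpha u-M_{\alpha J}M_{IJ}^{-1}(\partial^\beta u)_{\beta\in I}=\frac{P_\alpha u}{\Delta^{-e}\det M_{IJ}}.$$

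Thus, for every $N$, some $a_N\in\mathcal S$ has the property that the $N$-jet of $u-a_N$ at $s_0$ has valuation greater than $\gamma$.

*Step 2: a basis that survives as the samples coalesce.* Put $H_t(\xi)=h(\varphi^t(s_0+\xi))-h(\varphi^ts_0)$. For $j<m$, let $e_{j,b}\in\mathcal O[[\Delta]]$ be the divided difference of $t\mapsto H_t^b$ at $0,-\Delta,\dots,-j\Delta$. It has no terms of degree below $b$ in $\xi$. Recentering the edges and passing to divided differences shows that $\mathcal S$ consists of the sums $\sum_{j,b}c_{j,b}(\Delta)e_{j,b}$ whose coefficients have valuations bounded below.

At $\Delta=0$, the degree-$b$ part of $e_{j,b}$ is the coefficient of $t^j$ in

$$\big(dh(\xi)+t\,dLh(\xi)+\cdots\big)^b.$$

Restrict $\xi$ to an affine line on which $dh=1$ and $dLh=\lambda$ is the parameter. For $b\ge m$, this coefficient has degree exactly $j$ in $\lambda$, with leading coefficient $\binom bj$. These $m$ forms are therefore independent. Choose a complement $C_b$ to their span among the forms of degree $b$. For $b<m$, let $C_b$ be the space of all forms of degree $b$.

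A square matrix over $\mathbb R[[\Delta]]$ is invertible if it is invertible at $\Delta=0$. Working upward in degree, we can therefore write each $w\in\mathcal O[[\Delta]]$ uniquely as

$$w=\sum_{b\ge m,\ j<m}c_{j,b}e_{j,b}+\pi w,\qquad c_{j,b}\in\mathbb R[[\Delta]],\quad \pi w\in\prod_bC_b[[\Delta]].$$

Extend $\pi$ linearly to Laurent series. It lowers neither the valuation nor the order of vanishing in $\xi$, and $w-\pi w\in\mathcal S$. The space $\pi\mathcal S\subset\mathcal S$ is spanned over $\mathbb R((\Delta))$ by the finitely many $\pi e_{j,b}$ with $b<m$.

*Step 3: one jet suffices.* Let $Z$ be the span of $\pi\mathcal S$ and $\pi u$. Write a basis of $Z$ as the columns of a matrix whose rows are indexed by the monomials in $\xi$. The entries have valuations bounded below, so some maximal minor has least valuation. By Cramer's rule, every row is an $\mathbb R[[\Delta]]$-combination of the rows of that minor.

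Hence, for large $N$, each element of $Z$ has the same valuation as its $N$-jet. Step 1 now gives $\operatorname{val}(\pi u-\pi a_N)>\gamma$. Take $a=u-\pi u+\pi a_N$. ∎

**Lemma S1.2 (Formal identities converge).** If $\psi_0,\dots,\psi_n\in\mathcal F$ satisfy (2) formally at a regular point, then they are analytic.

*Proof.* Use local coordinates $(x,v,w)$ with $x=h$ and $v=Lh$. By induction,

$$L^j\psi=v^j\psi^{(j)}(x)+\sum_{b<j}c_{j,b}(x,v,w)\psi^{(b)}(x)$$

with analytic $c_{j,b}$. Apply $\partial_v^l$ to (2) for $l=0,\dots,n$, and fix $(v,w)$ at the base point. The matrix $(\partial_v^lv^j)$ is triangular with nonzero diagonal. Each $\psi_j^{(j)}$, including $\psi_0$, is thus a linear combination of the components of $Y=(\psi_j^{(b)})_{0\le b<j\le n}$, with coefficients analytic in $x$. It follows that $Y'=A(x)Y$ with $A$ analytic, and formal solutions of such a system converge. ∎

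**Proposition S1.3 (Test signals).** Suppose that at each regular interior point of $B$ there is a linear map $\psi\mapsto y_\psi(t,\Delta)\in\mathbb R[[t,\Delta]]$, defined on analytic germs, with the following properties.

- (T1) $\sum_j\partial_t^jy_{\psi_j}=0$ for every identity $(\psi_j)$ at that point.
- (T2) $y_\psi(-i\Delta,\Delta)=0$ for all $\psi$ and $0\le i<m$.
- (T3) $\partial_t^ky_x(0,\Delta)$ has valuation at most $\gamma$.

Then the $L^1(B)$ error is at least $c\Delta^\gamma$ for some $c>0$ and all small $\Delta$.

*Proof.* Otherwise Lemma S1.1 gives a regular point and formal edges $\phi_i$. Extend $y$ to $\mathcal F$ by zero on a complement of the analytic germs. In $(\mathbb R[L]\otimes\mathcal F)((\Delta))$, expand

$$\theta=L^k\otimes x-\sum_ie^{-i\Delta L}\otimes\phi_i=\sum_b\theta_b\Delta^b.$$

Each $\theta_b$ is a finite sum. For $b\le\gamma$ it is a formal identity, and hence an analytic one by Lemma S1.2.

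Define $\Lambda(L^j\otimes\psi)=\partial_t^jy_\psi(0,\Delta)\in\mathbb R[[\Delta]]$, and apply $\Lambda$ termwise. By (T1), $\operatorname{val}\Lambda\theta>\gamma$. By (T2), $\Lambda(e^{-i\Delta L}\otimes\psi)=y_\psi(-i\Delta,\Delta)=0$. Therefore $\Lambda\theta=\partial_t^ky_x(0,\Delta)$, which contradicts (T3). ∎

**Proof of Theorem 1(i).** At a regular point, let $S$ be the span of $1$ and the entries of all identities. Finitely many identities can be merged into one that retains all their entries, by applying widely separated powers of $L$ and adding. The hypothesis therefore gives $x\notin S$.

Choose a linear functional $\lambda$ with $\lambda(S)=0$ and $\lambda(x)=1$, and put

$$y_\psi=\lambda(\psi)\prod_{i=0}^{m-1}(t+i\Delta).$$

Conditions (T1) and (T2) hold, and $\partial_t^ky_x(0,\Delta)$ is a positive multiple of $\Delta^{m-k}$. Proposition S1.3 gives the lower bound, and interpolation gives the upper bound. ∎

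## S2 The gain from an identity

Fix an identity as in Theorem 1(ii). Choose $g_0,\dots,g_r$ so that, together with $1$, they form a basis of $V$. The identity becomes

$$\sum_{l=0}^rp_l(L)\,g_l(h)=\kappa,$$

where $\kappa$ is constant. The polynomials $p_l$ are linearly independent, because the entries span $V$ modulo constants. After a change of basis they are monic, with degrees $n_0<\dots<n_r=n$. Write $x=\text{const}+\sum_lc_lg_l(x)$.

Set $\delta=-\Delta$, $t=\delta\tau$ and $D=d/d\tau$, so that the samples lie at the *nodes* $\tau=0,\dots,m-1$. Put $p_l^\delta(z)=\delta^{n_l}p_l(z/\delta)$. The functions $u_l(\tau)=\delta^{n-n_l}g_l(x(\delta\tau))$ satisfy

$$\sum_lp_l^\delta(D)u_l=\delta^n\kappa. \tag{3}$$

At $\delta=0$ this becomes

$$\sum_lD^{n_l}u_l=0. \tag{4}$$

We first study interpolation by polynomial solutions of (4). Let $\mathcal P_M$ denote the polynomials of degree at most $M$.

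**Lemma S2.1 (Zero estimate).** Let $B_0=1,B_1,\dots,B_\rho$ be linearly independent real polynomials of degree at most $b$. Let $F_1,\dots,F_\mu$ be combinations of the $B_l(e^z)$ whose coefficients are polynomials in $z$ of degree at most $a$. If the $F_j$ are independent over $\mathbb R(z)$ and each is $O(z^N)$, then

$$\mu N\le\rho b+C(\rho,a)\sqrt{b+1}.$$

*Proof.* Put $\ell=\lceil\sqrt{b+1}\rceil$ and $q=(\ell+a)(\rho+1)$. The $q$ functions $z^jB_l(e^z)$, $0\le j<\ell+a$, are linearly independent. Their Wronskian $W$ is a nonzero polynomial in $z$ and $e^z$, of degree at most $(\ell+a)\rho b$ in $e^z$.

Translation by $2\pi\mathrm i$ acts on their complex span with determinant one. Thus $W$ is periodic, and so it is a polynomial in $e^z$ alone. This gives $\operatorname{ord}_0W\le(\ell+a)\rho b$.

The span contains the $\mu\ell$ independent functions $z^jF_i$ with $j<\ell$. Completing them to a basis gives $\operatorname{ord}_0W\ge\mu\ell N-\binom q2$. Combine the two bounds and divide by $\ell$. ∎

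**Lemma S2.2 (Interpolation threshold).** There is $C_1=C_1(n,k)$ with the following properties.

(i) If $M\le(1+1/r)m-C_1\sqrt m$, then a solution of (4) in $\mathcal P_M^{r+1}$ that vanishes at all nodes is zero.

(ii) Let $k\ne n$ and $N\ge(1+1/r)m+C_1\sqrt m$, and fix an index $l_*$. Then all nodal values $u_l(i)$ and the derivative $u_{l_*}^{(k)}(0)$ can be prescribed freely for a solution of (4) in $\mathcal P_{N+n}^{r+1}$.

*Proof.* (i) Let $u$ be a nonzero solution that vanishes at the nodes. Then $M\ge m$, and we may assume $M\le2m$. Expand $u_l=\sum_{j=m}^Ma_{lj}\binom\tau j$. Since $\binom\tau j=\operatorname{Res}_{z=0}e^{(\tau+1)z}(e^z-1)^{-j-1}$, we have

$$u_l(\tau)=\operatorname{Res}_{z=0}\frac{e^{(\tau+1)z}A_l(e^z)}{(e^z-1)^{M+1}},\qquad A_l(w)=\sum_ja_{lj}(w-1)^{M-j}.$$

Put $F=\sum_lz^{n_l}A_l(e^z)$, which is nonzero because the $n_l$ are distinct. Equation (4), for all $\tau$, says that $F/(e^z-1)^{M+1}$ has no pole at $0$. Lemma S2.1, with $\mu=1$ and $\rho\le r+1$, gives

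$$M+1\le(r+1)(M-m)+C\sqrt{m+1}.$$

This contradicts the hypothesis when $C_1$ is large.

(ii) It suffices to show that the map

$$u\mapsto\Big((u_l(i)),\ u_{l_*}^{(k)}(0),\ \sum_lD^{n_l}u_l\Big)$$

sends $\bigoplus_l\mathcal P_{N+n_l-1}$ onto $\mathbb R^{(r+1)m}\oplus\mathbb R\oplus\mathcal P_{N-1}$. Suppose that a nonzero functional annihilates its image.

A functional $w\mapsto(G(D)w)(0)$ vanishes on $\mathcal P_{j-1}$ exactly when $G=O(z^j)$. Hence there are polynomials $A_l$ of degree below $m$, a scalar $c$, and a polynomial $Q$ of degree below $N$, not all zero, such that

$$\tilde A_l(z):=A_l(e^z)+c\,\mathbf 1_{l=l_*}z^k=Q(z)z^{n_l}+O(z^{N+n_l}). \tag{5}$$

Let $\rho+1=\dim\operatorname{span}\{1,A_0,\dots,A_r\}$.

Suppose first that $\rho=0$. We may assume $N>k$, so (5) is an exact equality of polynomials, and $Q\neq0$. For each $l\ne l_*$ the left side is constant, which forces $Q$ to be constant and $n_l=0$. Thus $r=1$ and $n_{l_*}=n$. The equation for $l_*$ then gives $k=n$, which is excluded.

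Now suppose that $\rho\ge1$. The functions $F_l=\tilde A_l-z^{n_l-n_0}\tilde A_0$, $1\le l\le r$, are $O(z^N)$. Over $\mathbb R(z)$, they span the image of the hyperplane

$$H=\Big\{b\in\mathbb R(z)^{r+1}:\sum_lb_lz^{n_l}=0\Big\}$$

under $b\mapsto\sum_lb_l\tilde A_l$. Modulo rational functions of $z$, this map has rank $\rho$, and its kernel has a basis of constant vectors. No nonzero constant vector lies in $H$. So either the kernel is zero, or the kernel and $H$ together span the whole space. In both cases at least $\mu=\min(\rho,r)$ of the $F_l$ are independent.

Since $\rho/\mu\le1+1/r$, Lemma S2.1 gives $N\le(1+1/r)m+C\sqrt m$. This is a contradiction for large $C_1$. ∎

**Proof of Theorem 1(ii).** Let $M=\lfloor(1+1/r)m-C_1\sqrt m\rfloor$. We prove that $E_{m,k}=O(\Delta^{M+1-n-k})$, which is trivial unless $M\ge n+k$. On $\mathcal P_M^{r+1}$, the map

$$T_\delta u=\Big((u_l(i)),\ \sum_lp_l^\delta(D)u_l\Big)$$

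is injective at $\delta=0$ by Lemma S2.2(i). It therefore has a left inverse that stays bounded as $\delta\to0$.

Take the true signals $u_l$ in (3), and let $\bar u_l$ be their Taylor polynomials of degree $M$ at $0$. Then $u_l-\bar u_l=O(\Delta^{M+1})$ in $C^n[0,m]$, uniformly over $B$. Hence

$$T_\delta\bar u=\big((u_l(i)),\ \delta^n\kappa\big)+O(\Delta^{M+1}).$$

Applying the left inverse recovers each $u_l^{(k)}(0)$, up to $O(\Delta^{M+1})$, as an affine function of the numbers $g_j(x(-i\Delta))$. The coefficients do not depend on the state. The formula $x^{(k)}(0)=\sum_lc_l\delta^{n_l-n-k}u_l^{(k)}(0)$ completes the proof. ∎

**Proof of Theorem 1(iii).** *Step 1: deformation.* Let $l_*$ be the least index with $c_{l_*}\ne0$. Put $N=\lceil(1+1/r)m+C_1\sqrt m\rceil$ and $M=N+n$. By Lemma S2.2(ii), some space of solutions of (4) in $\mathcal P_M^{r+1}$ maps isomorphically onto the data $\big((u_l(i)),u_{l_*}^{(k)}(0)\big)$.

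Deform each such solution by keeping $u_1,\dots,u_r$ and solving $\sum_lp_l^\delta(D)u_l=0$ for $u_0$, with the same $n_0$ initial values. The result is analytic in $(\tau,\delta)$, so the data map remains invertible for small $\delta$. We obtain an analytic family of exact solutions $u(\tau,\delta)$ that vanish at the nodes and have $u_{l_*}^{(k)}(0,\delta)=1$.

*Step 2: rescaling.* Put $y_l(t,\Delta)=\delta^{M+n_l}u_l(t/\delta,\delta)$. Then

$$\sum_lp_l(\partial_t)y_l=0,\qquad y_l(-i\Delta,\Delta)=0.$$

For $l\ge1$, the function $y_l$ is analytic at $(0,0)$, because $u_l$ has degree at most $M$. The same holds for $y_0$, which solves a fixed monic linear equation with analytic forcing and initial values.

*Step 3: the test signal.* Let $\Pi$ be the projection given by isolation. Write $\Pi\psi=\text{const}+\sum_l\lambda_l(\psi)g_l$, and set $y_\psi=\sum_l\lambda_l(\psi)y_l$. Isolation gives (T1), and Step 2 gives (T2). Finally,

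$$\partial_t^ky_x(0,\Delta)=\delta^{M+n_{l_*}-k}\big(c_{l_*}+O(\delta)\big).$$

Proposition S1.3 applies with $\gamma=N+2n$. ∎

**Proof of Proposition 2.** Put $M=2m-n$. The bound is trivial unless $M\ge k$. We claim that $P\in\mathcal P_M$ is zero if $P$ and $P^{(n)}$ vanish at all nodes.

If $P\neq0$, then $P=\sum_{j=m}^Ma_j\binom\tau j$. The beta integral and the reflection formula give

$$\binom\tau j=(-1)^{j-1}\frac{\sin\pi\tau}\pi\int_0^\infty\frac{y^\tau\,dy}{(1+y)^{j+1}},\qquad -1<\tau<j.$$

Therefore $P(\tau)=\sin(\pi\tau)\int_0^\infty y^\tau A(y)(1+y)^{-M-1}dy$ on $(-1,m)$, for a nonzero polynomial $A$ of degree at most $M-m$. At a node $j$,

$$0=P^{(n)}(j)=(-1)^j\int_0^\infty y^j\,\frac{A(y)\operatorname{Im}\big[(\log y+\pi\mathrm i)^n\big]}{(1+y)^{M+1}}\,dy.$$

The numerator changes sign at most $(M-m)+(n-1)=m-1$ times. Some polynomial of degree below $m$ therefore has the same signs, and its integral against the fraction is positive. This contradiction proves the claim.

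With $p^\delta(z)=\delta^np(z/\delta)$, the map $P\mapsto\big(P(i),\,(p^\delta(D)P)(i)\big)_{i<m}$ thus has a bounded left inverse for small $\delta$. The signal $u(\tau)=x(\delta\tau)$ satisfies $p^\delta(D)u=\delta^ng(u)$. As in the proof of Theorem 1(ii), the samples of $x$ and $g(x)$ determine its Taylor polynomial linearly up to $O(\Delta^{M+1})$. Dividing the $k$-th derivative by $\delta^k$ gives the result. ∎

## S3 Identities of particular systems

In each example below, the left side of (2) is polynomial in all coordinates other than $x$, so we may compare coefficients.

**Proof of Proposition 3.** An identity with a nonconstant entry has order $J\ge1$. Let $\psi$ be its top entry.

(i) In the coordinates $(x,v,z)$, with $v=\dot x$,

$$L=v\partial_x+\big[\sigma(\rho-1)x-(\sigma+1)v-\sigma xz\big]\partial_v+\big[x^2+xv/\sigma-\beta z\big]\partial_z.$$

Give $x,v,z$ the weights $0,1,2$. The part $L_0=v\partial_x-\sigma xz\,\partial_v$ raises weight by one, and no other term raises it. The weight-$J$ part of (2) is therefore $L_0^J\psi=0$.

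The coefficient of $v^J$ gives $\psi^{(J)}=0$, so $\psi$ is a polynomial and $L_0^J\psi=0$ everywhere. At $z=1/\sigma$, the field $L_0$ has the trajectory $x=\cos t$. Thus $\psi(\cos t)$ is a bounded polynomial in $t$. Hence $\psi$ is constant, a contradiction.

(ii) By induction, for $j\ge1$ the function $L^j\psi$ has degree at most $2j-1$ in $v$, and the coefficient of $v^{2j-1}$ is $(-\mu)^{j-1}(2j-3)!!\,\psi'$. The coefficient of $v^{2J-1}$ in (2) gives $\psi'=0$, again a contradiction. ∎

**Proof of Proposition 4(i).** *Step 1: the top entry.* Use the coordinates $x_j=x^{(j)}$, $0\le j<n$, and give $x_j$ weight $j$. Then $L=L_0+L_1+\dots+L_n$, where

$$L_0=\sum_{j<n-1}x_{j+1}\partial_{x_j},\qquad L_l=(L_0^{n-l}G_{n-l})\,\partial_{x_{n-1}}\quad(l\ge1).$$

The operator $L_l$ changes weight by $1-l$. Let $g=G_{n-\nu}$ be the nonpolynomial term of largest index.

Take an identity of order $J\ge1$ with top entry $\psi$. Its weight-$J$ part is $L_0^J\psi=0$, so $\psi$ is a polynomial. Along the $L_0$-trajectory $x=t^{n-1}$, we get $(n-1)\deg\psi<J$.

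If $\deg\psi=1$, then $J\ge n$, and subtracting a consequence of the equation lowers the order. By induction, it remains to exclude $\deg\psi\ge2$. In that case $J\ge2n-1\ge n+2$.

*Step 2: the first weight that involves $g$.* For $l=1,\dots,\nu-1$ in turn, the coefficient of $x_1^{J-l}$ shows that $\psi_{J-l}^{(J-l)}$ is a polynomial, and hence so is $\psi_{J-l}$. Put $N=J-\nu\ge2$ and $\chi=\psi_N$. The weight-$N$ part of the identity shows that

$$L_0^N\chi+\sum_{a+b=J-1}L_0^aL_\nu L_0^b\psi$$

is polynomial in all variables, including $x$.

The sum is the derivative at $\varepsilon=0$ of $(L_0+\varepsilon L_\nu)^J\psi$. It therefore equals $\frac{d^J}{dt^J}[\psi'(x)\zeta]$ at $t=0$. Here $x(t)$ follows $L_0$, and $\zeta$ solves $\zeta^{(n)}=\frac{d^{n-\nu}}{dt^{n-\nu}}g(x)$ with zero initial values. By Leibniz's rule,

$$L_0^N\chi+\sum_{l=0}^{J-n}\binom Jl(L_0^l\psi')(L_0^{N-l}g)\quad\text{is a polynomial.} \tag{6}$$

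*Step 3: elimination.* For any function $\phi(x)$,

$$L_0^j\phi=\phi^{(j)}x_1^j+\binom j2\phi^{(j-1)}x_1^{j-2}x_2+\cdots.$$

The coefficients of $x_1^N$ and $x_1^{N-2}x_2$ in (6) are thus the polynomials

$$
\begin{aligned}
R_1&=\chi^{(N)}+\sum_l\tbinom Jl\psi^{(l+1)}g^{(N-l)},\\
R_2&=\tbinom N2\chi^{(N-1)}+\sum_l\tbinom Jl\Big[\tbinom l2\psi^{(l)}g^{(N-l)}+\tbinom{N-l}2\psi^{(l+1)}g^{(N-l-1)}\Big].
\end{aligned}
$$

In $R_2'-\binom N2R_1$, both $\chi$ and $g^{(N)}$ cancel. Only $l=0,1,2$ contribute to $g^{(N-1)}$, and all three occur because $J-n\ge2$. The coefficient of $g^{(N-1)}$ is

$$\Big[\tbinom N2+J\tbinom{N-1}2-J\tbinom N2+\tbinom J2\Big]\psi''=\tbinom{\nu+1}2\psi''\ne0.$$

So a nonzero differential operator with polynomial coefficients maps $g$ to a polynomial. Differentiating further shows that $g$ is holonomic, a contradiction. ∎

**Proof of Proposition 4(ii).** Here $L=v\partial_x-x^\alpha\partial_v$. Fix $j\ge1$, and put $\beta_i=j+i(\alpha-1)$ and $b_i=j+1-2i$ for $0\le i\le(j+1)/2$. The function $L^{b_i}x^{\beta_i}$ is a combination of the monomials $x^{\beta_l-b_l}v^{b_l}$ with $l\ge i$.

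The coefficient for $l=i$ is $\beta_i(\beta_i-1)\cdots(\beta_i-b_i+1)$. It vanishes for $i=0$, and it is nonzero for $i\ge1$ because $\beta_i$ is irrational. Triangular elimination gives an identity

$$I_j:\qquad L^{j+1}x^j+\sum_{i\ge1}c_{ji}L^{b_i}x^{\beta_i}=0,$$

and $I_1$ is the equation of motion.

In any identity of order $J$, the coefficient of $v^J$ shows that the top entry is a polynomial of degree below $J$. By induction on $J$, every identity is a sum of consequences of the $I_j$. Choose a projection that fixes $1,x,x^\alpha$ and annihilates all other powers of $x$. Since $\alpha$ is irrational, it annihilates every entry of $I_j$ for $j\ge2$. Hence $I_1$ is isolated. ∎

**Proof of Proposition 4(iii).** Give $x$ and $v$ the weights $2$ and $3$, so that $L=v\partial_x-x^2\partial_v$ raises weight by one. A homogeneous polynomial $Q$ of weight $w<3m$ has degree below $m$ in $v$. The term of $L^bx^{a+b}$ of highest degree in $v$ is a nonzero multiple of $x^av^b$. By descending induction, $Q=\sum_{j<m}L^j\psi_j(x)$, with $\psi_j$ homogeneous of weight $w-j$.

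Replace each $L^j$ by $\Delta^{-j}(1-e^{-\Delta L})^j$. This produces an additive function of the window with expansion $Q+\sum_{i\ge1}\Delta^iQ_i$, where $Q_i$ has weight $w+i$.

Apply this construction to $Q=v$, and then repeatedly to the leading error term. The coefficient of $\Delta^b$ in the error always has weight $b+3$, so it can be cancelled whenever $b\le3m-4$. The remaining error is $O(\Delta^{3m-3})$. ∎

**Remark S3.1 (Uneven samples).** The proofs of Lemma S1.1 and Proposition S1.3 use only that the sample times are distinct fixed multiples of $\Delta$. Let $P$ be the Legendre polynomial of degree $m+1$, and put $\omega=(1-\tau^2)P'$, as in lacunary interpolation (Surányi and Turán, 1955). Legendre's equation gives $\omega'=-(m+1)(m+2)P$. At the $m$ zeros $\tau_i$ of $P'$, we therefore have $\omega=\omega''=0$ and $\omega'\ne0$.

Sample $\ddot x=-x^\alpha$, with $\alpha$ irrational, at the times $(\tau_i-\tau_0)\Delta$. The test signal $y_x=\Delta^{m+2}\omega(\tau_0+t/\Delta)$, $y_{x^\alpha}=-\partial_t^2y_x$ shows that every additive velocity estimate has order at most $m+1$. With equally spaced samples, the order is at least $2m-2$.
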